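# Packet Scheduling under Adversarial Errors with a Bounded Buffer

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study online packet scheduling on a link with adversarial arrivals, adversarial errors and instantaneous feedback, where transmissions cannot be aborted. With an unlimited buffer, relative throughput $1/3$ is known to be achievable for every finite set of packet lengths. We determine what remains of this guarantee when both the algorithm and the offline optimum have a buffer of size $B$, from which waiting packets may be dropped.

Consider any finite set of at least two lengths, with maximum $L$ and sum $\Lambda$, and let $B\ge 5L$. Up to factors $1\pm O(\sqrt{L/B})$, the optimal deterministic relative throughput lies between $1/(3+\Lambda/B)$ and $1/(2+\Lambda/B)$, and neither constant can be improved. Randomization helps against an oblivious adversary. For a sender that hears errors also while idle, the optimum is $\Theta(\min\{1,\sqrt{B/\Lambda}\})$, and it is $(1+o(1))\sqrt{2B/\Lambda}$ when $L\ll B\ll\Lambda$. If the lengths range over a whole interval, every algorithm has relative throughput $0$, even with randomization and an unlimited buffer.

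## 1 Introduction

**Motivation.** Fernández Anta, Georgiou, Kowalski, Widmer and Zavou [1] introduced *relative throughput*, a long-term competitive ratio, to evaluate packet scheduling on a link whose errors are chosen by an adversary. For instantaneous feedback and two packet lengths with ratio $\gamma$, they proved that its optimal value is $\lfloor\gamma\rfloor/(\gamma+\lfloor\gamma\rfloor)$. Jurdziński, Kowalski and Loryś [2] found the optimal value for every finite set of lengths. It always exceeds $1/3$, so the number of lengths appears to be harmless.

These guarantees use an unlimited buffer: a packet that the optimum sends early stays in the online queue and can be sent later. Bounded buffers were left in [1] as a direction for future work. We show that they change the answer. The loss is governed by $\Lambda$, the sum of the distinct lengths, which is the space needed to store one packet of each length.

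| Algorithm | Upper Bound | Lower Bound |
|---|---|---|
| Deterministic, or randomized with adaptive adversary | $\dfrac{1}{2+(\Lambda-3L)/B}$ | $\dfrac{1-O(\sqrt{L/B})}{3+\Lambda/B}$ |
| Randomized with oblivious adversary, $\Lambda\ge B$ | $\sqrt{2B/\Lambda}+O(B/\Lambda)$ | $\big(1-O(L/B+(B/\Lambda)^{1/4})\big)\sqrt{2B/\Lambda}$ |

*Table 1: Relative throughput for any finite set of at least two lengths and $B\ge5L$. All hidden constants are absolute. The last lower bound uses feedback during idle time.*

**Contributions.** As in [1], upper bounds are impossibility results and lower bounds come from algorithms. Table 1 summarizes them.

*Deterministic algorithms:* Up to lower-order factors, the inverse of the optimal relative throughput is $c+\Lambda/B$ with $c\in[2,3]$ (Section 3). Every such $c$ occurs in the limit (Appendix A). A constant relative throughput therefore requires $B=\Omega(\Lambda)$, which is quadratic in $L$ for the lengths $1,\dots,L$. For example, with all lengths from 64 to 1518 bytes and a 64 KiB buffer, no deterministic algorithm reaches $1/19$.

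*Randomized algorithms:* It is observed in [1] that randomization does not help against an adaptive adversary. Against an oblivious adversary we show that it can help by an unbounded factor. For $L\ll B\ll\Lambda$ we find the optimal value, including its leading constant (Section 4).

*Unlimited buffers:* Every deterministic guarantee needs an additive term of at least $\Lambda-L$, and competitive ratio $3$ is achievable with additive term $2\Lambda+3L$. If all lengths in an interval are allowed, no positive relative throughput is possible (Appendix B).

*A note on aborting:* If the sender may abort a transmission, relative throughput $1/3-O(\sqrt{L/B})$ is achievable regardless of $\Lambda$ (Appendix C). The loss in Table 1 thus needs both the bounded buffer and the inability to abort.

**Related work.** For an unlimited buffer, the optimal deterministic relative throughput is the minimum of the formula of [1] over all pairs of lengths [2]. Böhm, Jeż, Sgall and Veselý [3] gave the algorithm PrudentGreedy, which is 3-competitive with additive term $6kL$ for $k$ lengths, and 1-competitive with speedup 4. They note that the oblivious adversary had not been studied. Garncarek, Jurdziński and Loryś [4] consider parallel links with simultaneous errors. Buffer management on reliable links has a large literature [5], including work on packets of different sizes [6]. We know of no earlier bounds for bounded buffers in the model of [1].

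We borrow three ideas. Our deterministic adversary branches on the first packet sent after an error, as in [1]. Its descent through the lengths iterates a two-packet example from [3, Section 1.1.1]. The pivot used by our algorithms is a parametrized form of the first step of PrudentGreedy. The analysis is different from those in [1–3]: all our lower bounds follow from one potential function that accounts for dropped packets.

## 2 Model

**Network setting.** Packets have lengths $\ell_1<\dots<\ell_k=L$, where $k\ge2$, and this set is known to the sender. We write $\Lambda_i=\ell_1+\dots+\ell_i$ and $\Lambda=\Lambda_k$. Sending a packet takes time equal to its length. As in [2, 3], the sender cannot abort a transmission. It may stay idle.

**Buffer.** The stored packets, including the one in transmission, have total length at most $B$. The sender may reject an arriving packet or drop a waiting one, and such packets are lost. We assume $B\ge5L$ throughout.

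**Packet bit errors.** A transmission of length $\ell$ started at time $s$ succeeds if there is no error in $(s,s+\ell)$. Otherwise it ends at the first error and the packet stays in the buffer. Every error is reported to the sender at once. Only the algorithm of Section 4.2 uses reports received while idle.

A bounded time interval contains finitely many arrivals and errors. Simultaneous events are handled in this order: completions, errors, arrivals and drops, starts of transmissions.

**The power of the adversary.** The adversary chooses the arrivals and the errors. An *oblivious* adversary fixes them without seeing the algorithm's random choices. An *adaptive* one sees the execution so far.

**Efficiency metric: *Relative throughput*.** Let $\mathrm{Alg}(t)$ be the total length delivered by algorithm Alg by time $t$. Let $\mathrm{OPT}(t)$ be the most that an offline schedule with buffer $B$ can deliver by time $t$. Define
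$$T_{\mathrm{Alg}}=\inf\ \liminf_{t\to\infty}\frac{\mathbb E[\mathrm{Alg}(t)]}{\mathrm{OPT}(t)},$$
where the infimum is over fixed arrival and error patterns with $\mathrm{OPT}(t)\to\infty$. Let $T^{\rm det}$ and $T^{\rm rand}$ be the suprema of $T_{\mathrm{Alg}}$ over deterministic and randomized online algorithms. Our upper bounds also hold with $\limsup$ in place of $\liminf$.

## 3 Deterministic Algorithms

### 3.1 Upper Bound

Fix a deterministic algorithm Alg. We construct the patterns together with an offline schedule OFF. Let $\eta>0$ be smaller than the difference of any two distinct lengths. Put $\delta=\ell_k/\ell_{k-1}$ if $L<2\ell_1$, and $\delta=1$ otherwise.

The execution consists of *cycles*, and a cycle consists of *phases*, each ended by an error. At the start of a cycle the adversary injects $\lfloor(B-L)/\ell_1\rfloor$ packets of length $\ell_1$, which OFF stores as its *reserve*. These and all earlier packets are *old*. Packets injected later in the cycle are *new*.

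The cycle has a level $j$, initially $k$, and it ends when $j=1$. Every new packet will have length at least $\ell_j$. At the start $t$ of a phase, the adversary injects one packet of length $\ell_j$ and one of length $L$. There are two types of phases.

1. Alg starts a packet of length at least $\ell_j$ at time $t$.
   - (a) If the reserve is nonempty, OFF sends a reserve packet, and the error occurs at $t+\ell_1$.
   - (b) Otherwise a packet of length $\ell_{j-1}$ arrives at $t+\eta$ and OFF sends it. The error occurs at $t+\eta+\ell_{j-1}<t+\ell_j$, and $j$ decreases by one.
2. Alg does anything else. Then OFF sends the packet of length $\ell_j$, and the error occurs at $t+\ell_j$. There is one exception: if $L<2\ell_1$ and Alg completes a packet by $t+\ell_j$, the error is postponed to $t+L$ and OFF sends the packet of length $L$ instead.

OFF stores only its reserve and the packet that it sends in the current phase, so it respects the buffer bound.

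**Theorem 1.** *For every set of lengths,*
$$\frac1{T^{\rm det}}\ \ge\ 1+\delta+\frac{\Lambda-3L}{B}\ \ge\ 2+\frac{\Lambda-3L}{B}.$$

**Proof.** Alg delivers nothing in a phase of type 1.

In a phase of type 2, any packet that Alg completes by $t+\ell_j$ is shorter than $\ell_j$, and hence old. In the exceptional case it completes exactly one packet, because $L<2\ell_1$, and this packet has length at most $\ell_{k-1}$. So in every phase of type 2, Alg delivers only old packets and OFF delivers at least $\delta$ times as much.

It follows that Alg delivers some amount $a\le B$ in a cycle, even if the cycle never ends. In a completed cycle, OFF delivers at least $B-2L$ in phases of type 1(a) and exactly $\Lambda-L$ in phases of type 1(b). Its total for the cycle is at least
$$\delta a+B+\Lambda-3L\ \ge\ Ra,\qquad\text{where } R=1+\delta+\frac{\Lambda-3L}{B}.$$
Thus $\mathrm{OPT}(t)\ge R(\mathrm{Alg}(t)-B)$ at all times. OFF delivers a packet in every phase, so $\mathrm{OPT}(t)\to\infty$. ∎

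The arrivals and errors depend only on the past of the execution. The bound therefore also holds, in every execution, for a randomized algorithm against an adaptive adversary.

### 3.2 Lower Bound and Algorithm SL-Pivot

**Algorithm description:** The algorithm has a parameter $\varepsilon\in[0,1]$. It keeps a *queue* of capacity $B-L$; the spare space is used only in Section 4. Arriving packets are inserted one at a time. While the capacity is exceeded, a longest packet is dropped, with the packet in transmission exempt. The exempt packet and the dropped packet each have length at most $L$, which gives the following property.

> **(D)** Just after a packet of length $y$ is dropped, the queued packets of length at most $y$ have total length greater than $B-3L$.

For $1\le i\le k+1$, let $Q_i$ be the total length of the queued packets with lengths in $\{\ell_1,\dots,\ell_{i-1}\}$. Thus $Q_1=0$, and $Q_{k+1}$ is the length of the whole queue. The *pivot index* of a nonempty queue is the largest $h$ such that a packet of length $\ell_h$ is queued and
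$$(1+\varepsilon)Q_h<\ell_h .$$
It exists because the shortest queued length qualifies.

A *run* first sends a packet of length $\ell_h$, the *pivot*, and then repeatedly sends a shortest queued packet. It stops as soon as it has delivered at least $L$ or an error is reported.

Whenever no run or transmission is in progress, SL-Pivot starts a run if $Q_{k+1}\ge L$. Otherwise it sends one shortest packet, if there is any. The algorithm is work conserving.

**Algorithm analysis:** We first show that a run wastes little time once its pivot is delivered.

**Lemma 1.** *A run started with $Q_{k+1}\ge L$ never lacks a packet to send, and it lasts less than $2L$. If it delivers $a>0$, it lasts at most $(2+\varepsilon)a$.*

**Proof.** Suppose the run started at time $s$ and has delivered $S$ so far, where $\ell_h\le S<L$. Some packet queued at $s$ is still undelivered. Take a shortest one, of length $\ell_i$.

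If $i\le h$, then $\ell_i\le S$. If $i>h$, the maximality of $h$ gives $\ell_i\le(1+\varepsilon)Q_i(s)\le(1+\varepsilon)S$.

If this packet has been dropped, apply (D) to the latest drop of a packet of length at most $\ell_i$. Less than $L<B-3L$ has been delivered since then, so some packet of length at most $\ell_i$ remains. In either case the next packet exists and has length at most $(1+\varepsilon)S$.

Only the last transmission of a run can fail, and it starts before $s+L$. The lemma follows. ∎

Now fix the patterns and a time $\tau$. Add an error at $\tau$, which changes nothing delivered by then. Let OFF deliver $\mathrm{OPT}(\tau)$ using only transmissions that succeed by time $\tau$.

Define $Q_i^*$ for the buffer of OFF as $Q_i$ was defined for the queue, except that a packet stops being counted when OFF *starts* it. Values at time $t$ are taken after the arrivals and drops at $t$, and before the starts at $t$. For an interval $[s,t)$ we use the following notation.

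- $a$ is the total length leaving the queue through completed transmissions in $(s,t]$.
- $g$ is the total length of the packets that OFF starts in $[s,t)$.
- $g_i$ is the part of $g$ made up of lengths in $\{\ell_1,\dots,\ell_{i-1}\}$.

We always have $g\le t-s+L$. If there is an error at $t$, then $g\le t-s$.

Given weights $0\le W_1\le\dots\le W_{k+1}$, put
$$\theta=1+\frac{W_{k+1}+3L}{B-4L},\qquad f(Q)=Q+(\theta-1)\max\{0,Q-L\}.$$
The slopes of $f$ are $1$ and $\theta$, and $f(B-3L)=B+W_{k+1}$. Our potential is
$$\Phi=\max_{1\le i\le k+1}F_i,\qquad\text{where } F_i=Q_i^*+W_i-f(Q_i).$$
In terms of Section 3.1, $Q^*_i$ stands for the reserve of OFF, and $W_i$ for what OFF can gain by descending from level $i$. Note that $\Phi\ge F_1=W_1\ge0$.

**Lemma 2.** *For every interval $[s,t)$ and every $i$,*
$$F_i(t)\le\theta a+\max\{0,\ F_i(s)-g_i\}.$$
*In particular, $\Phi(t)\le\Phi(s)+\theta a$.*

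**Proof.** Consider only packets with lengths in $\{\ell_1,\dots,\ell_{i-1}\}$. Suppose first that the queue drops none of them in $(s,t]$, and let $z$ be the total length of those arriving in $(s,t]$. Then
$$Q_i^*(t)\le Q_i^*(s)+z-g_i,\qquad Q_i(t)\ge Q_i(s)+z-a .$$
The second inequality gives $f(Q_i(t))\ge f(Q_i(s))+z-\theta a$. Hence $F_i(t)\le F_i(s)-g_i+\theta a$.

Otherwise let $t'$ be the time of the last such drop. By (D),
$$F_i(t')\le B+W_{k+1}-f(B-3L)=0.$$
The first case, applied from $t'$ to $t$, gives $F_i(t)\le\theta a$. ∎

Both buffers are empty before time $0$, so Lemma 2 gives $\Phi(0)\le W_{k+1}$. The next lemma says when the potential pays for packets sent by OFF.

**Lemma 3.** *Let $1\le h\le k+1$ and $0\le x\le g_h$. Suppose that at time $s$ we have $Q_h\le L$ and, for all $i<h$,*
$$g_i+(Q_h^*-Q_i^*)+(W_h-W_i)-(Q_h-Q_i)\ \ge\ x. \tag{1}$$
*Then $\Phi(t)\le\Phi(s)+\theta a-x$.*

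**Proof.** For $i\le h$ we have $f(Q_i(s))=Q_i(s)$. So (1) says that $F_i(s)-g_i\le F_h(s)-x$ for $i<h$. For $i\ge h$ we have $g_i\ge x$. Therefore $F_i(s)-g_i\le\Phi(s)-x$ for all $i$. The case $i=1$ shows that $\Phi(s)-x\ge W_1\ge0$. Now apply Lemma 2. ∎

**Theorem 2.** *For $0<\varepsilon\le1$, Algorithm SL-Pivot satisfies*
$$\frac1{T_{\text{SL-Pivot}}}\le3+\varepsilon+\frac{\Lambda+L/\varepsilon+6L}{B-4L}.$$
*For $\varepsilon=\sqrt{L/B}$ the right side is $(3+\Lambda/B)\big(1+O(\sqrt{L/B})\big)$.*

**Proof.** Take $W_i=\Lambda_i+\ell_i/\varepsilon$ for $i\le k$, and $W_{k+1}=W_k+3L$. Partition $[0,\tau)$ into runs, single transmissions outside runs, and idle intervals of length at most $L$. We show that every part $[s,t)$ satisfies
$$g+\Phi(t)-\Phi(s)\le(2+\varepsilon+\theta)a. \tag{2}$$

**Case 1:** The part is not a run. Then $Q_{k+1}(s)<L$ and $g\le2L$. Since $W_{k+1}-W_i\ge3L$ for $i\le k$, Lemma 3 applies with $h=k+1$ and $x=g$.

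**Case 2:** The part is a run with $a>0$. If it ends with an error, then $g\le t-s\le(2+\varepsilon)a$ by Lemma 1. Otherwise $t-s=a\ge L$, so $g\le a+L\le2a$. In both cases Lemma 2 gives (2).

**Case 3:** The part is a run with $a=0$. Let $h$ be its pivot index. The run ends with an error and $t-s<\ell_h$, so $g=g_h<\ell_h$.

For $i<h$ put $D=Q_h(s)-Q_i(s)$. If $D>0$, then $\ell_i\le D<\ell_h/(1+\varepsilon)$, and hence $D\le(\ell_h-\ell_i)/\varepsilon$. This last inequality also holds if $D=0$. Therefore
$$W_h-W_i-D\ \ge\ \Lambda_h-\Lambda_i\ \ge\ \ell_h\ >\ g,$$
and Lemma 3 applies with $x=g$.

Summing (2) over all parts gives
$$\mathrm{OPT}(\tau)\le(2+\varepsilon+\theta)\,\mathrm{Alg}(\tau)+W_{k+1}, \tag{3}$$
and the theorem follows by substituting $\theta$. ∎

## 4 Randomized Algorithms

We now consider the oblivious adversary. It cannot see when the sender commits to a packet, so it spends several lengths on each step of its descent.

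### 4.1 Upper Bound

We use a random input, in the manner of Yao [7]. Fix an integer $n$ with $2\le n\le k$, and choose $\eta>0$ so that $n\eta$ is smaller than the difference of any two distinct lengths.

The input consists of independent cycles. A cycle starts at level $j=k$ and continues while $j\ge n$. A phase starting at time $t$ is generated as follows.

1. Choose $J$ uniformly from $\{1,\dots,n\}$.
2. For $r=1,\dots,J$, inject a packet of length $\ell_{j-r+1}$ at time $t+r\eta$.
3. End the phase with an error at $t+J\eta+\ell_{j-J+1}$, and decrease $j$ by $J$.

OFF sends the last packet of every phase and rejects the others.

**Theorem 3.** *For every set of lengths, $T^{\rm rand}\le\sqrt{2B/\Lambda}+O(B/\Lambda)$.*

**Proof.** Let $X$ be the length delivered by OFF in a cycle, and let $\mu=\mathbb E[X]$. Let $Y$ be the sum of $\ell_j$ over the phases of the cycle, where $j$ is the level at the start of the phase. Every term of $Y$ except the first is smaller than the last packet of the preceding phase, so $Y\le X+L$.

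A cycle injects total length at least $\Lambda-(n-1)L$. A phase injects at most $J\ell_j$, whose conditional expectation is $(n+1)\ell_j/2$. Hence $\frac{n+1}2\mathbb E[Y]\ge\Lambda-(n-1)L$, which gives
$$\mu\ge\frac{2\Lambda}{n+1}-3L. \tag{4}$$

Now fix the random bits of the algorithm. Packets from earlier cycles contribute at most $B$ to what it delivers in a cycle.

Consider a phase and the packets injected in the current cycle up to the end of that phase. All of them except the last are longer than the phase. The last one is delivered in the phase only if it is started at the moment it arrives.

Condition on the earlier phases. Let $r^*$ be the first $r$, if any, such that the algorithm would start the $r$th packet of the phase on arrival when $J=n$. If $J<r^*$, or if $r^*$ does not exist, the last packet is not started in time. If $J>r^*$, the link is occupied by packet $r^*$ until the error. So the last packet is delivered in the phase with probability at most $1/n$.

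Given all earlier cycles, the algorithm thus delivers in expectation at most
$$B+\mathbb E[Y]/n\ \le\ B+(\mu+L)/n$$
in a cycle. The amounts delivered per cycle are bounded. By the strong law of large numbers for bounded martingale differences, almost surely
$$\limsup_{t\to\infty}\frac{\mathrm{Alg}(t)}{\mathrm{OPT}(t)}\le\frac1n+\frac{B+L/n}{\mu}. \tag{5}$$
By Fubini's theorem, some fixed input satisfies (5) for almost all random bits. The ratio is at most $1$, so the reverse Fatou lemma gives the same bound for its expectation.

If $\Lambda/B$ is below an absolute constant, the theorem is trivial. Otherwise take $n=\lceil\sqrt{2\Lambda/B}\rceil$, which satisfies $2\le n\le\Lambda/B\le k$. By (4), $\mu\ge\sqrt{2\Lambda B}-O(B)$. Each of the two terms in (5) is then at most $\sqrt{B/(2\Lambda)}+O(B/\Lambda)$. ∎

### 4.2 Lower Bound and Algorithm Pivot-Ambush

**Algorithm description:** The parameters are an integer $n\ge3$ and a probability $p\in(0,1)$. The queue, the pivot index and runs are as in Section 3.2, with $\varepsilon=1$.

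Time is divided into *slots*. A slot ends at the next error or after time $2L$, whichever comes first. If $Q_{k+1}<L$ at the start $s$ of a slot, the sender is idle throughout the slot. Otherwise it computes the pivot index $h$ and tosses a coin.

- With probability $p$ it performs one run, and then waits for the slot to end.
- With probability $1-p$ it performs an *ambush*. It draws an offset $d\in\{1,\dots,n-1\}$ with probability
$$\pi_d=\frac{2(n-d)}{n(n-1)}.$$
If $d<h$, it waits for the first packet of length $\ell_{h-d}$ that arrives in $(s,s+L)$ before the slot ends, and sends it at once. It sends nothing else in the slot.

In both cases all transmissions end within the slot.

An ambush has no effect on the queue. The ambushed packet is sent from a copy in the spare buffer space, while the queue handles its arrival in the usual way, with no exemption from dropping. If the ambush succeeds, the queue entry is not removed but becomes a *placeholder*.

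The queue treats placeholders as ordinary packets. When a run selects one, the sender simulates the transmission by staying idle.

**Algorithm analysis:** We keep the notation of Section 3.2, with placeholders counted in $a$. Let $b$ be the length delivered by an ambush in a slot. We use the weights
$$W_i=\Lambda_i/n+3\ell_i\quad(i\le k),\qquad W_{k+1}=W_k+4L,$$
for which
$$\theta=1+\frac{\Lambda/n+10L}{B-4L}.$$
Since the adversary is oblivious, neither the slots nor OFF depend on the random choices. In every slot, $g\le3L$.

**Lemma 4.** *For every slot $[s,t)$, conditioned on the choices made in earlier slots,*
$$\mathbb E[g+\Phi(t)-\Phi(s)]\le\Big(\theta+\frac3p\Big)\mathbb E[a]+\frac{n-1}{2(1-p)}\,\mathbb E[b].$$

**Proof.** We consider three cases.

**Case 1:** $Q_{k+1}(s)<L$. Since $W_{k+1}-W_i\ge4L$ for $i\le k$, Lemma 3 applies with $h=k+1$ and $x=g$.

In the remaining cases $Q_{k+1}(s)\ge L$, and $h$ denotes the pivot index.

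**Case 2:** $t-s\ge\ell_h$. If a run is chosen, its pivot is delivered. Then either $a\ge L\ge g/3$, or the run is stopped by the error at $t$ and Lemma 1 gives $g\le t-s\le3a$. Hence $g\le3\mathbb E[a]/p$, and Lemma 2 completes this case.

**Case 3:** $t-s<\ell_h$. The slot ends with an error, $a=0$, and $g=g_h<\ell_h$.

Call a packet *critical* if OFF starts it in this slot, it arrived after $s$, and its length is at least $\ell_h/2$. There is at most one critical packet. If there is one, write its length as $\ell_{h-d}$, where $d\ge1$, and put
$$u=\ell_{h-d}\max\{0,1-d/n\}.$$
If there is none, put $u=0$. We verify (1) for $x=g-u$ and each $i<h$. Recall that $Q_h(s)<\ell_h/2$.

*Sub-case $\ell_i<\ell_h/2$.* Here $W_h-W_i>3\ell_h/2$, so the left side of (1) exceeds $\ell_h>g$.

*Sub-case $\ell_i\ge\ell_h/2$.* Here $Q_h(s)=Q_i(s)$. Consider a packet that OFF starts in the slot. If it is shorter than $\ell_i$, it is counted in $g_i$. If it has length at least $\ell_i$ and arrived by time $s$, it is counted in $Q_h^*(s)-Q_i^*(s)$. Otherwise it is the critical packet and $i\le h-d$, in which case
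$$W_h-W_i\ \ge\ \frac{\Lambda_h-\Lambda_{h-d}}n\ \ge\ \frac dn\,\ell_{h-d}\ \ge\ \ell_{h-d}-u.$$
Adding these contributions gives (1).

By Lemma 3, $g+\Phi(t)-\Phi(s)\le u$, whatever the sender chooses in the slot.

It remains to bound $u$. If $u>0$, then $d<n$, and with probability $(1-p)\pi_d$ the sender waits for the length of the critical packet. It then starts a packet of that length no later than OFF starts the critical one. There is no error in $(s,t)$, so the ambush succeeds. Therefore
$$\mathbb E[b]\ \ge\ (1-p)\pi_d\,\ell_{h-d}\ =\ \frac{2(1-p)}{n-1}\,u,$$
as required. ∎

**Theorem 4.** *With $n=\lceil\sqrt{2\Lambda/B}\rceil+2$ and $p=n^{-1/2}$, Algorithm Pivot-Ambush satisfies, against an oblivious adversary,*
$$\frac1{T_{\text{Pivot-Ambush}}}\le\frac{\sqrt{\Lambda/(2B)}}{1-4L/B}+O\big(1+(\Lambda/B)^{1/4}\big).$$

**Proof.** Let $\bar a$ and $\bar b$ be the sums of $a$ and $b$ over the slots up to time $\tau$. Lemma 4 gives
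$$\mathrm{OPT}(\tau)\le\Big(\theta+\frac3p\Big)\mathbb E[\bar a]+\frac{n-1}{2(1-p)}\,\mathbb E[\bar b]+W_{k+1}.$$

We must discount the placeholders in $\bar a$. Condition on all the coins that choose between run and ambush. These determine the evolution of the queue, and hence the pivot indices and the entries counted in $\bar a$. The offsets remain independent with distribution $\pi$.

An entry is a placeholder only if one particular offset was drawn in the slot in which it arrived. This has probability at most $\pi_1=2/n$. Hence
$$\mathbb E[\mathrm{Alg}(\tau)]\ge(1-2/n)\,\mathbb E[\bar a]+\mathbb E[\bar b],$$
and consequently
$$\frac1{T_{\text{Pivot-Ambush}}}\le\max\left\{\frac n{n-2}\Big(\theta+\frac3p\Big),\ \frac{n-1}{2(1-p)}\right\}.$$
Since $B\ge5L$, our choice of $n$ gives
$$\theta\le11+\frac{\sqrt{\Lambda/(2B)}}{1-4L/B}=O(n).$$
The first term of the maximum is therefore $\theta+O(\sqrt n)$, and the second is $\sqrt{\Lambda/(2B)}+O(\sqrt n)$. ∎

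Theorems 3 and 4 together give the following.

**Corollary 1.** *Uniformly over all finite sets of at least two lengths and all $B\ge5L$, we have $T^{\rm rand}=\Theta(\min\{1,\sqrt{B/\Lambda}\})$. If $B/L\to\infty$ and $\Lambda/B\to\infty$, then*
$$T^{\rm rand}=(1+o(1))\sqrt{2B/\Lambda}.$$

In the same regime, Theorems 1 and 2 give $T^{\rm det}=(1+o(1))B/\Lambda$.

## 5 Conclusions

When transmissions cannot be aborted, instantaneous feedback gives constant relative throughput exactly when the buffer holds a constant fraction of $\Lambda$. For $L\ll B\ll\Lambda$, the optimal values are asymptotically $B/\Lambda$ without randomization and $\sqrt{2B/\Lambda}$ against an oblivious adversary. To first order, the divisibility relations that decide the answer in [1, 2] play no role there.

Several questions remain. We have not identified the deterministic constant $c\in[2,3]$ for each individual set of lengths. For $\Lambda=O(B)$, our randomized bounds match only up to a constant factor. We also do not know whether Theorem 4 holds for a sender that hears errors only while transmitting.

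# APPENDIX

## A Algorithm SL and the Constants 2 and 3

Let SL keep the queue of Section 3.2 and always send a shortest queued packet. Put $\gamma=L/\ell_1$.

**Theorem 5.** $\ 1/T_{\rm SL}\le1+\gamma+(\Lambda+5L)/(B-4L)$.

**Proof.** Take $W_i=\Lambda_i$ for $i\le k$, and $W_{k+1}=\Lambda+2L$. Partition $[0,\tau)$ into transmissions and idle intervals of length at most $L$. It suffices to show that $g+\Phi(t)-\Phi(s)\le(\gamma+\theta)a$ on each part.

On an idle interval, $Q_{k+1}(s)=0$ and $g\le2L$. Lemma 3 applies with $h=k+1$ and $x=g$.

On a transmission of length $\ell_h$ we have $Q_h(s)=0$. If it fails, put $x=g$. If it succeeds, let $x$ be $g$ minus the length of the last packet that OFF starts in the part, if there is one. In both cases $x<\ell_h$, $x\le g_h$ and $g-x\le\gamma a$. Since $W_h-W_i\ge\ell_h$ for $i<h$, Lemma 3 applies and gives the required inequality. ∎

**Corollary 2.** *For all $c\in[2,3]$ and $\lambda\ge0$, there is a sequence of length sets and buffer sizes with $L/B\to0$, $\Lambda/B\to\lambda$ and $1/T^{\rm det}\to c+\lambda$.*

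**Proof.** Choose sets with $L<2\ell_1$, $k\to\infty$, $\ell_{k-1}/\ell_1\to1$ and $L/\ell_1\to c-1$. Choose $B$ so that $\Lambda/B\to\lambda$; then $L/B\to0$. Both $\delta$ and $\gamma$ tend to $c-1$, so the bounds of Theorems 1 and 5 both tend to $c+\lambda$. ∎

## B Unlimited Buffers

In this section $B=\infty$, as in [1–3].

**Theorem 6.** *SL-Pivot with $\varepsilon=0$ satisfies $\mathrm{OPT}(t)\le3\,\mathrm{Alg}(t)+2\Lambda+3L$ at all times. Conversely, if a deterministic algorithm always satisfies $\mathrm{OPT}(t)\le R\cdot\mathrm{Alg}(t)+C$ for some constants $R$ and $C$, then $C\ge\Lambda-L$.*

**Proof.** Nothing is dropped, so Lemmas 2 and 3 hold with $\theta=1$. Repeat the proof of Theorem 2 with $W_i=2\Lambda_i$ for $i\le k$ and $W_{k+1}=2\Lambda+3L$. Only Case 3 changes. There $D<\ell_h$, so again $W_h-W_i-D\ge\ell_h$. Inequality (3) is then the first claim.

For the converse, play one cycle of Section 3.1 without injecting a reserve. There are no old packets, so the algorithm delivers nothing. OFF delivers at least $\Lambda-L$ if the cycle ends, and an unbounded amount otherwise. ∎

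**Theorem 7.** *If packets may have any length in $[\ell_{\min},L]$, where $0<\ell_{\min}<L$, then every randomized algorithm has relative throughput $0$ against an oblivious adversary.*

**Proof.** Fix an infinite strictly decreasing sequence of lengths in the interval. Play one endless cycle of Section 4.1 along this sequence, with $n=2^m$ in phase $m$. In each phase choose $\eta$ so small that, for every value of $J$, the phase is shorter than all packets injected before its last one.

As in Theorem 3, the algorithm delivers at most $L/2^m$ in expectation in phase $m$. So there is a fixed input on which its expected total over all time is at most $L$. On that input OFF delivers at least $\ell_{\min}$ in every phase. ∎

## C Aborted Transmissions

Let $B\ge5L$ be finite again, and suppose the sender may abort a transmission, losing the progress made on it.

We change SL-Pivot, with $0<\varepsilon\le1$, in one respect. Suppose a run with pivot index $h$ has not yet delivered anything, and a packet of length at least $\ell_h/(1+\varepsilon)$ arrives. If this packet, started at once, would finish before the current transmission, the sender switches to it. The new packet becomes the exempt one before any drop is made, so (D) and Lemmas 2 and 3 still hold.

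**Theorem 8.** *With $\varepsilon=\sqrt{L/B}$, the modified algorithm has relative throughput at least $1/3-O(\sqrt{L/B})$, independently of $\Lambda$.*

**Proof.** Follow the proof of Theorem 2 with $W_i=3\ell_i/\varepsilon$ for $i\le k$ and $W_{k+1}=W_k+3L$. Case 1 is unchanged.

In Case 2, the first delivered packet has length at least $\ell_h/(1+\varepsilon)$ and finishes by $s+\ell_h$. So aborted transmissions take total time at most $\varepsilon a$. The proof of Lemma 1 still bounds each later packet by $(1+\varepsilon)S$, because $\ell_h\le(1+\varepsilon)S$. If the run ends with an error, then $g\le t-s\le(2+2\varepsilon)a$. Otherwise $a\ge L$ and $g\le(1+\varepsilon)a+L\le(2+\varepsilon)a$.

In Case 3 we again have $g=g_h<\ell_h$. Every packet of length at least $\ell_h/(1+\varepsilon)$ that OFF starts in $[s,t)$ must have arrived by time $s$. Otherwise the switching rule would make the sender complete a packet by time $t$. We check (1) with $x=g$ for each $i<h$.

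- If $\ell_i\ge\ell_h/(1+\varepsilon)$, then at time $s$ we have $Q_h=Q_i$ and $g\le g_i+Q_h^*-Q_i^*$.
- If $\ell_i<\ell_h/(1+\varepsilon)$, then $W_h-W_i-Q_h(s)>2\ell_h/(1+\varepsilon)\ge\ell_h>g$.

So Lemma 3 applies. Summing over all parts, the inverse of the relative throughput is at most
$$2+2\varepsilon+\theta=3+2\varepsilon+\frac{3L/\varepsilon+6L}{B-4L}=3+O(\sqrt{L/B}).$$
∎
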